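# Uniform minimax improvement over tame covariance models and the commutator subgroup of lower triangular matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal covariance matrix of order $p$ is estimated under the Stein loss from a Wishart matrix with $n\ge p$ degrees of freedom. We ask over which models a minimax estimator can keep its risk below the minimax value by a fixed margin. For models that are semialgebraic, or more generally definable in an o-minimal structure, the commutator subgroup of lower triangular matrices gives a complete answer. Such an estimator exists if and only if no limit of the model under triangular changes of coordinates contains a set defined by at most two linear constraints on the log innovation variances. When the least number of such constraints is zero, one or two, the increase in maximum risk needed for a small margin $\varepsilon$ is respectively infinite, $\varepsilon^{2+o(1)}$ or $\exp(-\varepsilon^{-1+o(1)})$. We also determine the closed connected triangular groups for which the James–Stein estimator is the only invariant minimax estimator.

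*AMS subject classifications:* primary 62C20; secondary 62H12, 62C15.

*Keywords:* Commutator subgroup, Covariance matrix, Hardy inequality, Minimaxity, O-minimal structure, Stein's loss.

## 1. Introduction

Suppose that $S$ has the $p\times p$ Wishart distribution with $n\ge p$ degrees of freedom and positive definite scale matrix $\Sigma$. An estimator $\delta=\delta(S)$ takes positive definite values and is judged by its risk $R(\delta,\Sigma)$ under the Stein loss

$$L(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p.\tag{1.1}$$

Let $\mathcal T^+$ be the group of lower triangular matrices with positive diagonal, and write $S=TT^t$ with $T\in\mathcal T^+$. The estimator of James and Stein [11] is $\delta^{JS}=TDT^t$, where $D$ is diagonal with entries $d_i=(n+p-2i+1)^{-1}$. It is minimax, and its risk is a constant $R_0$. Estimators that dominate it can be found in [7,13,16].

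The commutator subgroup $\mathcal T^{(1)}$ of $\mathcal T^+$ consists of the matrices with unit diagonal. Tsukuma [18,19] studied estimators invariant under $\mathcal T^{(1)}$ and found improvements on $\delta^{JS}$ among them. Write $\Sigma=\Gamma_1\operatorname{diag}(\gamma_1,\dots,\gamma_p)\Gamma_1^t$ with $\Gamma_1\in\mathcal T^{(1)}$. The $\gamma_i$ are the innovation variances, and $\Gamma_1$ carries the autoregressive coefficients [14]. The risk of a $\mathcal T^{(1)}$-invariant estimator depends only on the $\gamma_i$. Hence a gain at one point persists, undiminished, over an unbounded family of covariance matrices.

This suggests a question. Call a nonempty set $\mathcal M$ of covariance matrices a *model*. For which models is there a minimax estimator, invariant or not, such that

$$\sup_{\Sigma\in\mathcal M}R(\delta,\Sigma)<R_0\,?\tag{1.2}$$

We call such a model a *target*. Since $R_0$ is the minimax value, the gain of every minimax estimator must die out somewhere, and the question is where it is forced to do so. Dimension alone does not decide this. For $p\ge2$, we shall see that $\{\sigma_{11}=\sigma_{22}\}$ is a target, whereas $\{\gamma_1=\gamma_2\}$ and $\{\operatorname{tr}\Sigma=1\}$ are not.

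Trading maximum risk against performance on a favored set goes back to Hodges and Lehmann [10] and Bickel [2,3]. For a normal mean, one can gain uniformly on an affine subspace at no cost exactly when its codimension is at least three; see Brown [4], and see [12] for curved sets. For covariance matrices, the closest results known to us are the following, besides [18,19]. Tsukuma and Kubokawa [20] gave conditions under which the best invariant estimator remains minimax on a restricted parameter space. Takemura and Sheena [17] examined the risk of orthogonally invariant estimators at infinitely dispersed eigenvalues. These works do not characterize (1.2).

Section 2 defines a geometric index $\kappa(\mathcal M)$ by means of $\mathcal T^{(1)}$ and states the main theorem. A semialgebraic or, more generally, tame model is a target if and only if $\kappa(\mathcal M)\ge3$, and otherwise $\kappa(\mathcal M)$ determines the cost of a uniform gain. Section 3 proves the lower bounds with sequences of priors, and Section 4 constructs the improved estimators. Section 5 treats examples and invariant estimators. Section 6 contains remarks and open problems.

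## 2. Covariance models and the commutator subgroup

We identify $\Sigma=\Gamma\Gamma^t$ with its Cholesky factor $\Gamma\in\mathcal T^+$. Models become subsets of $\mathcal T^+$, and the map $\Sigma\to A\Sigma A^t$ becomes $\Gamma\to A\Gamma$. Put $a(s)=\operatorname{diag}(e^{s_1},\dots,e^{s_p})$, so that $\Gamma=\Gamma_1a(s)$ and $\gamma_i=e^{2s_i}$. With $\|\cdot\|$ the spectral norm, define

$$\rho(A,B)=\log\max\{\|A^{-1}B\|,\|B^{-1}A\|\}.$$

This is a left invariant metric on $\mathcal T^+$. It induces the usual topology, and its closed balls are compact. Let $\mathcal M^r=\{\Gamma:\rho(\Gamma,\mathcal M)<r\}$.

The closed connected subgroups of $\mathcal T^+$ that contain $\mathcal T^{(1)}$ are

$$\mathcal H_V=\{\Gamma_1a(s):\Gamma_1\in\mathcal T^{(1)},\ s\in V\},$$

where $V$ is a linear subspace of $\mathbb R^p$. As a model, $\mathcal H_V$ leaves the autoregressive coefficients free and puts $\operatorname{codim}V$ linear constraints on the $\log\gamma_i$.

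**Definition 2.1.** A model $\mathcal M$ *approaches* $\mathcal H_V$ if there are $A_1,A_2,\ldots\in\mathcal T^+$ such that $\rho(A_l\Gamma,\mathcal M)\to0$ for every $\Gamma\in\mathcal H_V$. The index $\kappa(\mathcal M)$ is the least codimension of such a subspace $V$. It is $\infty$ if there is none.

We call a model *tame* if it is definable in an o-minimal expansion of the real field. Semialgebraic sets are tame, and so are sets defined by polynomials and the real exponential function [21]. Two facts from [8] will be used. First, Boolean operations and quantification over real variables preserve definability. Second, the members of a definable family have a bounded number of connected components.

The cost of a margin $\varepsilon>0$ on $\mathcal M$ is

$$\Delta_{\mathcal M}(\varepsilon)=\inf\Big\{\sup_\Sigma R(\delta,\Sigma)-R_0:\ \sup_{\Sigma\in\mathcal M}R(\delta,\Sigma)\le R_0-\varepsilon\Big\},$$

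with $\inf\emptyset=\infty$. Put $N=p(p+1)/2$ and $\lambda(\varepsilon)=\{\log(1/\varepsilon)\}^{2N}$.

**Theorem 2.1.** *Let $n\ge p$, and let $\mathcal M$ be a tame model. Then $\mathcal M$ is a target if and only if $\kappa(\mathcal M)\ge3$. More precisely, there are positive constants $c,C,\varepsilon_0$, depending on $(n,p,\mathcal M)$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) If $\kappa(\mathcal M)=0$, then $\Delta_{\mathcal M}(\varepsilon)=\infty$.*

*(ii) If $\kappa(\mathcal M)=1$, then $c\,\varepsilon^2/\lambda(\varepsilon)^2\le\Delta_{\mathcal M}(\varepsilon)\le C\varepsilon^2$.*

*(iii) If $\kappa(\mathcal M)=2$, then $\exp\{-C\lambda(\varepsilon)/\varepsilon\}\le\Delta_{\mathcal M}(\varepsilon)\le\exp(-c/\varepsilon)$.*

*(iv) If $\kappa(\mathcal M)\ge3$, then some minimax estimator has risk at most $R_0-\varepsilon$ throughout $\mathcal M$.*

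*Statement (i) and the lower bounds in (ii) and (iii) hold without tameness.*

In particular, the tame targets are the same for all $n\ge p$.

We now collect the notation for the proof. The measure

$$\mu(\mathrm d\Gamma)=\prod_i\Gamma_{ii}^{-(p-i+1)}\,\mathrm d\Gamma=\mathrm d\Gamma_1\,\mathrm ds$$

is right invariant, and a left translation multiplies it by a constant. Let $E_{ij}$ be the matrix units. For $i\ge j$, set

$$\partial_{ij}h(\Gamma)=\frac{\mathrm d}{\mathrm d\tau}h(\Gamma\exp(\tau E_{ij}))\Big|_{\tau=0},\qquad|\nabla h|^2=\sum_{i\ge j}(\partial_{ij}h)^2.$$

These derivatives commute with left translations.

By the Bartlett decomposition, $T=\Gamma U$, where the entries of $U\in\mathcal T^+$ are independent, $u_{ii}^2\sim\chi^2_{n-i+1}$, and $u_{ij}\sim N(0,1)$ for $i>j$. The $\mu$-density of $U$ is $q(U)\propto\prod_iu_{ii}^{1/d_i}e^{-\operatorname{tr}U^tU/2}$. Therefore

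$$\partial_{ij}\log q=(D^{-1}-U^tU)_{ij}.\tag{2.1}$$

The matrix $Q=D^{1/2}U^tUD^{1/2}$ has mean $I$. Let $\ell(X)=\operatorname{tr}X-\log|X|-p$. This function is convex and nonnegative on positive definite matrices, and

$$\ell(X)\le\|X-I\|_F^2\quad\text{if }\|X-I\|_F\le1/2.\tag{2.2}$$

Every estimator can be written as $\delta=TD^{1/2}Y(T)D^{1/2}T^t$, and then

$$L(\delta,\Sigma)=\ell(Q)+\operatorname{tr}(Q-I)(Y-I)+\ell(Y).\tag{2.3}$$

In particular, $R_0=\mathbb E\,\ell(Q)$. The *gain* of $\delta$ is $W_\delta(\Gamma)=R_0-R(\delta,\Gamma\Gamma^t)$.

## 3. Lower bounds by sequences of priors

The first lemma says that every gain function satisfies a Hardy inequality. Bounding an excess Bayes risk by a Dirichlet form is the method of Brown [4] and Brown and Hwang [5].

**Lemma 3.1.** *There is $C_0=C_0(n,p)$ such that every estimator with bounded risk satisfies*

$$\int W_\delta h^2\,\mathrm d\mu\le C_0\int|\nabla h|^2\,\mathrm d\mu\qquad(h\in C_c^\infty(\mathcal T^+)).$$

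**Proof.** Use the prior $h^2\,\mathrm d\mu$. For fixed $T$, put $\phi=h(TU^{-1})$ and $\alpha=\mathbb E\phi^2$, with expectation over $U$. When $\alpha>0$, put $\bar Q=\mathbb E[\phi^2Q]/\alpha$. By (2.3) and the right invariance of $\mu$,

$$\int W_\delta h^2\,\mathrm d\mu=-\int\alpha\{\operatorname{tr}(\bar Q-I)(Y-I)+\ell(Y)\}\,\mu(\mathrm dT)\le\int\alpha\,\ell(\bar Q)\,\mu(\mathrm dT).$$

The inequality follows by minimizing the expression in braces, at $Y=\bar Q^{-1}$.

Let $h_0=h(T)$, $\omega=1+\operatorname{tr}Q+\ell(Q)$, $K=\mathbb E\omega$ and $b=\mathbb E[\omega(\phi-h_0)^2]$. We claim that

$$\alpha\,\ell(\bar Q)\le Cb,\tag{3.1}$$

where $C$ depends only on $(n,p)$.

Suppose first that $b\le\theta h_0^2$, for a constant $\theta\in(0,1]$ to be chosen. The Cauchy–Schwarz inequality gives

$$\mathbb E[\omega|\phi^2-h_0^2|]\le b+2|h_0|\sqrt{Kb}\le(1+2\sqrt K)|h_0|\sqrt b.$$

Since $\mathbb EQ=I$, both $|\alpha-h_0^2|$ and $\alpha\|\bar Q-I\|_F$ are at most $C'|h_0|\sqrt b$. For small $\theta$, it follows that $\alpha\ge h_0^2/2$ and $\|\bar Q-I\|_F\le1/2$. Then (2.2) yields $\alpha\ell(\bar Q)\le2C'^2b$.

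If instead $b>\theta h_0^2$, Jensen's inequality gives

$$\alpha\ell(\bar Q)\le\mathbb E[\phi^2\ell(Q)]\le2b+2Kh_0^2\le(2+2K/\theta)b.$$

This proves (3.1).

It remains to integrate $b$. Right translations are isometries of $L^2(\mu)$, and right translation by $\exp(\tau E_{ij})$ moves $h$ by at most $|\tau|\,\|\nabla h\|_{L^2(\mu)}$. Moreover,

$$U=\prod_{i=1}^p\Big[\Big\{\prod_{j<i}\exp(u_{ij}E_{ij})\Big\}\exp\{(\log u_{ii})E_{ii}\}\Big],$$

with the factors in increasing order of $i$. The triangle inequality therefore gives

$$\int b\,\mathrm d\mu\le\mathbb E\Big[\omega\Big(\sum_{i>j}|u_{ij}|+\sum_i|\log u_{ii}|\Big)^2\Big]\int|\nabla h|^2\,\mathrm d\mu.$$

The expectation is finite for every $n\ge p$. ∎

A model may have measure zero, so we must pass from a gain on $\mathcal M$ to a gain near $\mathcal M$.

**Lemma 3.2.** *(a) If $\delta$ has bounded risk, then $W_\delta$ is uniformly continuous for $\rho$.*

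*(b) There are $c_1,C_1,\varepsilon_1>0$, depending only on $(n,p)$, with the following property. Suppose that $W_\delta\ge-\Delta$ everywhere and $W_\delta\ge\varepsilon$ on $\mathcal M$, where $0\le\Delta\le1$ and $0<\varepsilon\le\varepsilon_1$. Then, with $\beta=c_1\varepsilon/\lambda(\varepsilon)$ and $r=1$,*

$$\beta\int_{\mathcal M^r}h^2\,\mathrm d\mu\le\int(C_1|\nabla h|^2+\Delta h^2)\,\mathrm d\mu\qquad(h\in C_c^\infty(\mathcal T^+)).\tag{3.2}$$

**Proof.** With $\Theta=(\Gamma\Gamma^t)^{-1}$, the risk is a constant multiple of

$$|\Theta|^{n/2}\int\{\operatorname{tr}\Theta\delta-\log|\Theta|-\log|\delta|-p\}\,|S|^{(n-p-1)/2}e^{-\operatorname{tr}\Theta S/2}\,\mathrm dS.$$

Let the $N$ entries of $\Gamma$ range over a complex polydisc of radius $4r_0$ about $I$. Choose $r_0$ so small that $\Theta$ stays close to $I$ and $\operatorname{Re}\Theta-I/2$ is positive definite. We have $\operatorname{tr}\delta+|\log|\delta||\le C\{1+L(\delta,2I)\}$. Thus the risk extends holomorphically to the polydisc, with modulus at most $C\{1+R(\delta,2I)\}$.

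Apply this to $A^{-1}\delta(ASA^t)(A^t)^{-1}$. The functions $\Gamma\mapsto W_\delta(A\Gamma)$, $A\in\mathcal T^+$, then extend to the same polydisc, with a bound depending only on $n$, $p$ and the maximum risk. Cauchy's estimate proves (a).

For (b), let $u=W_\delta+\Delta\ge0$ and fix $A\in\mathcal M$. Let $\mathcal C$ be the real cube of half-side $r_0$ about $I$, and let $P$ be the Taylor polynomial of degree $j$ of $u(A\,\cdot)$ at $I$. Cauchy's estimate gives $|u(A\,\cdot)-P|\le C4^{-j}$ on $\mathcal C$. Expanding $P$ in Legendre polynomials, which are bounded by one, gives

$$\varepsilon\le P(I)\le(j+1)^{2N}\operatorname{ave}_{\mathcal C}|P|.$$

Take $j=\lceil\log(1/\varepsilon)\rceil$, so that $4^{-j}\le\varepsilon^{4/3}$. For small $\varepsilon$ we get $\operatorname{ave}_{\mathcal C}u(A\,\cdot)\ge c\varepsilon/\lambda(\varepsilon)$.

Choose a closed ball $\mathcal B$ about $I$ that contains $B\mathcal C$ whenever $\rho(B,I)\le1$. Let $\nu$ be the left Haar measure with $\nu(\mathcal B)=1$. If $\Gamma\in\mathcal M^1$, then $\Gamma\mathcal B\supset A\mathcal C$ for some $A\in\mathcal M$. Hence

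$$\int_{\mathcal B}u(\Gamma B)\,\nu(\mathrm dB)\ge c_1\varepsilon/\lambda(\varepsilon)\qquad(\Gamma\in\mathcal M^1).$$

For $B\in\mathcal B$, apply Lemma 3.1 to $h(\,\cdot\,B^{-1})$. Since the maps $X\mapsto BXB^{-1}$ are uniformly bounded on $\mathcal B$, this gives

$$\int u(\Gamma B)h^2(\Gamma)\,\mu(\mathrm d\Gamma)\le\int(C_1|\nabla h|^2+\Delta h^2)\,\mathrm d\mu.$$

Integration over $B$ proves (3.2). ∎

We next spread the priors along the commutator subgroup, in the spirit of the least favorable sequences of [18,20].

**Lemma 3.3.** *Suppose that $\mathcal M$ approaches $\mathcal H_V$, where $\operatorname{codim}V=k$, and that (3.2) holds for some $\beta,r,C_1>0$ and $\Delta\ge0$. If $k=0$, then $\beta\le\Delta$. If $k\ge1$, then every compactly supported Lipschitz function $w$ on $\mathbb R^k$ satisfies*

$$\beta\int_{|z|<r}w^2\,\mathrm dz\le\int(C_1|\nabla w|^2+\Delta w^2)\,\mathrm dz.\tag{3.3}$$

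**Proof.** Let $A_l$ be as in Definition 2.1. By left translation, (3.2) holds with $A_l^{-1}\mathcal M^r$ in place of $\mathcal M^r$. Each point of $\mathcal H_V^r$ eventually lies in these sets. By Fatou's lemma, (3.2) holds with $\mathcal H_V^r$. This set contains every $\Gamma_1a(s)$ for which $s$ is at Euclidean distance less than $r$ from $V$.

Let $B_\tau=\operatorname{diag}(\tau,\tau^2,\dots,\tau^p)$, and take

$$h(\Gamma_1a(s))=\chi(B_\tau^{-1}\Gamma_1B_\tau)\psi(s),$$

where $\chi$ and $\psi$ are nonzero, smooth and compactly supported. Here $\partial_{ii}=\partial/\partial s_i$, while for $i>j$,

$$\partial_{ij}h=\tau^{j-i}e^{s_i-s_j}(\partial_{ij}\chi)(B_\tau^{-1}\Gamma_1B_\tau)\,\psi(s).$$

Divide the inequality by $\int\chi^2(B_\tau^{-1}\Gamma_1B_\tau)\,\mathrm d\Gamma_1$ and let $\tau\to\infty$. The terms with $i>j$ disappear, leaving the corresponding Euclidean inequality for $\psi$.

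Now write $s=(y,z)\in V\oplus V^\perp$ and take $\psi=\psi_0(y/\tau)w(z)$. Normalize and let $\tau\to\infty$ once more. This proves the assertion for smooth $w$, and approximation gives the Lipschitz case. ∎

**Proof of the lower bounds in Theorem 2.1.** Let $W_\delta\ge\varepsilon$ on $\mathcal M$ and $\Delta=\sup R(\delta,\cdot)-R_0<\infty$. Minimaxity of $\delta^{JS}$ gives $\Delta\ge0$.

Suppose that $\kappa(\mathcal M)=0$. By Lemma 3.2(a), $W_\delta\ge\varepsilon/2$ on some $\mathcal M^r$. Lemma 3.1 then gives (3.2) with $\beta=\Delta+\varepsilon/2$ and $C_1=C_0$. This contradicts Lemma 3.3 and proves (i).

For (ii) and (iii), we may assume that $\Delta\le1$. Then (3.3) holds with $r=1$ and $\beta=c_1\varepsilon/\lambda(\varepsilon)$.

For $k=1$, take $w=(1-|z|/t)_+$ with $t=8C_1/\beta$, which is at least $2$ for small $\varepsilon$. We obtain $\beta/2\le2C_1/t+\Delta t$, and so

$$\Delta\ge\beta^2/(32C_1).$$

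For $k=2$, take $w=\min\{1,(1-\log|z|/\log t)_+\}$ with $\log t=4C_1/\beta$. We obtain $\beta\le2C_1/\log t+\Delta t^2$, and so

$$\Delta\ge(\beta/2)e^{-8C_1/\beta}.$$

These are the required bounds. ∎

The last two rates are the familiar ones for weakly coupled bound states in one and two dimensions [15].

## 4. Improved estimators

Let $m=n+p-1$. Given functions $g=(g_{ij})_{i\ge j}$ on $\mathcal T^+$, let $G$ be the symmetric matrix with $G_{ii}=g_{ii}$ and $G_{ij}=g_{ij}/2$ for $i>j$. Define

$$\delta_g=T\{D+G(T)\}T^t,\qquad\operatorname{div}g=\sum_{i\ge j}\partial_{ij}g_{ij},\qquad|g|^2=\sum_{i\ge j}g_{ij}^2.\tag{4.1}$$

The following bound rests on a triangular form of the Stein–Haff identity [9].

**Lemma 4.1.** *Suppose that $g$ is Borel, that $|g|\le1/(2m)$, and that each $\partial_{ij}g_{ij}$ exists everywhere and is bounded. Then $\delta_g$ is positive definite and*

$$W_{\delta_g}(\Gamma)\ge-\mathbb E[(\operatorname{div}g+m^2|g|^2)(\Gamma U)].$$

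**Proof.** In (2.3), $Y-I=D^{-1/2}GD^{-1/2}$ has Frobenius norm at most $m|g|\le1/2$. Hence $Y$ is positive definite and $\ell(Y)\le m^2|g|^2$. The middle term of (2.3) equals $\sum_{i\ge j}(U^tU-D^{-1})_{ij}g_{ij}$. Right invariance gives

$$\int g_{ij}(\Gamma U\exp(\tau E_{ij}))\,q(U)\,\mathrm d\mu=\int g_{ij}(\Gamma U)\,q(U\exp(-\tau E_{ij}))\,\mathrm d\mu.$$

Differentiate at $\tau=0$ by dominated convergence and use (2.1). The middle term thus has mean $\mathbb E[\operatorname{div}g]$. ∎

Consider the subgroups

$$\mathcal N_i=\{I+xE_{i+1,i}:x\in\mathbb R\}\quad(1\le i<p),\qquad\mathcal D_J=\{a(s):s\in\mathbb R^J\},$$

where $J\subset\{1,\dots,p\}$ and $\mathbb R^J$ is the corresponding coordinate subspace. We identify them with Euclidean spaces through $x$ and $s$. If $\mathcal Q$ is one of these subgroups, call a Borel set $\mathcal Z\subset\mathcal T^+$ *thin along* $\mathcal Q$ when, for some $M\in(0,\infty)$,

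$$\operatorname{Leb}\{B\in\mathcal Q:TB\in\mathcal Z\}\le M\quad\text{for all }T\in\mathcal T^+.\tag{4.2}$$

Thinness along a single $\mathcal N_i$ already permits a gain at no cost. This reflects the hyperbolic geometry of the $ax+b$ group; compare the improved Poincaré inequalities of [1].

**Lemma 4.2.** *Let $\mathcal Z$ be thin along $\mathcal N_i$, and let $\mathcal O$ be a neighborhood of $I$. There are a minimax estimator $\delta$ and $c>0$ such that $W_\delta(\Gamma)\ge c$ whenever $\Gamma\mathcal O\subset\mathcal Z$.*

**Proof.** The matrices $B(x,y)=(I+xE_{i+1,i})\exp(yE_{i+1,i+1})$ form a group with law

$$B(x,y)B(x',y')=B(x+e^yx',y+y')$$

and right Haar measure $\mathrm dx\,\mathrm dy$. For a function $f(x,y)$, set

$$\mathcal If(T)=\iint1_{\mathcal Z}(TB(x,y)^{-1})f(x,y)\,\mathrm dx\,\mathrm dy.$$

We have $B(x,y)^{-1}=\exp(-yE_{i+1,i+1})(I-xE_{i+1,i})$. Therefore (4.2) gives

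$$\mathcal I|f|\le M\int\sup_x|f(x,y)|\,\mathrm dy.\tag{4.3}$$

Put $z=xe^{-y}$ and $\vartheta(y)=\operatorname{sech}(y/2)$, so that $\int\vartheta=2\pi$. Define

$$f_1=\frac{\vartheta(y)}{1+z^2},\qquad f_2=\frac{z\,\vartheta(y)}{1+z^2},\qquad\eta=\frac1{8\pi Mm^2}.$$

Take $g_{i+1,i+1}=-\eta\,\mathcal If_1$ and $g_{i+1,i}=-\eta\,\mathcal If_2$, with all other components zero.

By right invariance of $\mathrm dx\,\mathrm dy$, a right translation of $T$ can be transferred to $f$. Consequently,

$$\partial_{i+1,i+1}\mathcal If_1=\mathcal I(\partial_yf_1),\qquad\partial_{i+1,i}\mathcal If_2=\mathcal I(e^y\partial_xf_2).$$

Both $\partial_yf_1$ and $e^y\partial_xf_2$ are bounded by a multiple of $\vartheta(y)$. Thus (4.3) justifies the differentiation and shows that these derivatives are bounded. Direct calculation gives

$$\partial_yf_1+e^y\partial_xf_2=\frac{\vartheta+\vartheta'}{1+z^2}\ge\frac{f_1}2,\qquad f_1^2+f_2^2=\vartheta f_1\le\vartheta^2.$$

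Hence $|g|\le2\pi M\eta\le1/(2m)$. By the Cauchy–Schwarz inequality,

$$|g|^2\le\eta^2(\mathcal I\vartheta)(\mathcal If_1)\le2\pi M\eta^2\,\mathcal If_1.$$

Lemma 4.1 now yields

$$W_{\delta_g}(\Gamma)\ge(\eta/4)\,\mathbb E[\mathcal If_1(\Gamma U)]\ge0.$$

Choose an open neighborhood $\mathcal O'$ of $I$ with $\mathcal O'\mathcal O'^{-1}\subset\mathcal O$. If $\Gamma\mathcal O\subset\mathcal Z$, the last expectation is at least

$$\Pr(U\in\mathcal O')\iint_{B(x,y)\in\mathcal O'}f_1\,\mathrm dx\,\mathrm dy.$$

This number is positive and does not depend on $\Gamma$. ∎

Along the diagonal subgroups we shrink the log innovation variances. Logarithmic shrinkage of scale estimates goes back to Dey, Ghosh and Srinivasan [6]. Put

$$\xi_1(\eta)=\eta^2,\qquad\xi_2(\eta)=e^{-1/(6\eta)},\qquad\xi_3(\eta)=0.$$

**Lemma 4.3.** *Let $\mathcal Z$ be thin along $\mathcal D_J$, where $|J|=k\in\{1,2,3\}$, and let $\mathcal O$ be a neighborhood of $I$. There is $c>0$ with the following property. For each $\eta\in(0,1/2]$, some estimator satisfies $W_\delta\ge-\xi_k(\eta)$ everywhere and $W_\delta(\Gamma)\ge c\eta-\xi_k(\eta)$ whenever $\Gamma\mathcal O\subset\mathcal Z$.*

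**Proof.** We first find a smooth vector field $v$ on $\mathbb R^J$, with bounded derivative and $|v|\le1/2$, such that

$$\operatorname{div}v-|v|^2\ge\eta(1+r^2)^{-2}-\xi_k(\eta),\qquad r=|s|.\tag{4.4}$$

For $k=1$, take $v=\eta s(1+r^2)^{-1/2}$. Then $v'=\eta(1+r^2)^{-3/2}$ and $v^2\le\eta^2$.

For $k=3$, take $v=\eta s/(1+r^2)$. Then $\operatorname{div}v=\eta(3+r^2)/(1+r^2)^2$ and $|v|^2\le\eta^2/(1+r^2)$.

For $k=2$, let $t=\log(1+r^2)$ and $\psi(t)=\eta(2-e^{-6\eta t})$, and take $v=\psi(t)s/(1+r^2)$. Then

$$\operatorname{div}v-|v|^2=\frac{2\psi+r^2(2\psi'-\psi^2)}{(1+r^2)^2}.$$

If $t\le1/(6\eta)$, we have $2\psi'\ge12\eta^2/e\ge\psi^2$. Otherwise, the negative term has magnitude at most $4\eta^2e^{-t}\le\xi_2(\eta)$. Thus (4.4) holds in all three cases.

Now define

$$g_{jj}(T)=-\frac1{Mm^2}\int_{\mathbb R^J}1_{\mathcal Z}(Ta(-s))\,v_j(s)\,\mathrm ds\qquad(j\in J),$$

with all other components zero. By (4.2), $|g|\le1/(2m^2)$, and the derivatives $\partial_{jj}$ can be transferred to $v_j$ and are bounded. The Cauchy–Schwarz inequality gives

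$$\operatorname{div}g+m^2|g|^2\le-\frac1{Mm^2}\int1_{\mathcal Z}(Ta(-s))(\operatorname{div}v-|v|^2)\,\mathrm ds.$$

Combining this with (4.4) and Lemma 4.1, we obtain

$$W_{\delta_g}(\Gamma)\ge\frac{\eta}{Mm^2}\,\mathbb E\int\frac{1_{\mathcal Z}(\Gamma Ua(-s))}{(1+|s|^2)^2}\,\mathrm ds-\xi_k(\eta).$$

The expectation is nonnegative. As in Lemma 4.2, it is bounded away from zero when $\Gamma\mathcal O\subset\mathcal Z$. ∎

It remains to cover a tame model by thin sets. The next lemma explains the role of the commutator subgroup. A limit of the model either fails to be invariant under some $\mathcal N_i$, or is invariant under all of $\mathcal T^{(1)}$.

**Lemma 4.4.** *Let $\mathcal M$ be tame, and let $k\in\{1,2,3\}$ satisfy $k\le\kappa(\mathcal M)$. There are a neighborhood $\mathcal O$ of $I$ and finitely many open sets $\mathcal Z_1,\dots,\mathcal Z_d$ with the following properties.*

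*(a) Each $\mathcal Z_j$ is thin along some $\mathcal N_i$, or along some $\mathcal D_J$ with $|J|=k$.*

*(b) For every $\Gamma\in\mathcal M$, some $\mathcal Z_j$ contains $\Gamma\mathcal O$.*

*(c) If $A\in\mathcal T^+$ and $A\mathcal M=\mathcal M$, then $A\mathcal Z_j=\mathcal Z_j$ for all $j$.*

**Proof.** Put $F_T(A)=\rho(TA,\mathcal M)$. These functions of $A$ are $1$-Lipschitz, and $F_\Gamma(I)=0$ for $\Gamma\in\mathcal M$. By the Arzelà–Ascoli theorem, the closure $\mathcal F$ of $\{F_\Gamma:\Gamma\in\mathcal M\}$ under locally uniform convergence is compact.

Fix $f\in\mathcal F$, and consider its stabilizer

$$\mathcal G_f=\{B\in\mathcal T^+:f(BA)=f(A)\text{ for all }A\}.$$

This is a closed subgroup, and $f$ vanishes on it because $f(I)=0$.

*Step 1: choice of a direction.* We find a subgroup $\mathcal Q$ of a type listed in (a) such that $\mathcal G_f\cap\mathcal Q$ is discrete. If some $\mathcal N_i$ is not contained in $\mathcal G_f$, take $\mathcal Q=\mathcal N_i$, since a proper closed subgroup of $\mathbb R$ is discrete.

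Otherwise $\mathcal G_f\supset\mathcal T^{(1)}$, because the $\mathcal N_i$ generate $\mathcal T^{(1)}$. In this case $\mathcal G_f=\{\Gamma_1a(s):\Gamma_1\in\mathcal T^{(1)},\,s\in\Lambda\}$ for a closed subgroup $\Lambda$ of $\mathbb R^p$. Its identity component $V$ is a linear subspace. The function $f$ is a limit of functions $F_{\Gamma_l}$ and vanishes on $\mathcal H_V$. Hence $\mathcal M$ approaches $\mathcal H_V$, and $\operatorname{codim}V\ge k$. Choose $J$ with $|J|=k$ and $\mathbb R^J\cap V=\{0\}$. The closed group $\Lambda\cap\mathbb R^J$ contains no line, so it is discrete. Take $\mathcal Q=\mathcal D_J$.

*Step 2: a thin set.* Choose a Euclidean sphere $\mathcal Y\subset\mathcal Q$, of radius $r_1>0$ and centered at $I$, that misses $\mathcal G_f$. By compactness of $\mathcal Y$, there are a finite set $\mathcal K_0\subset\mathcal T^+$ and $\theta>0$ such that

$$\max_{A\in\mathcal K_0}|f(BA)-f(A)|>8\theta\qquad(B\in\mathcal Y).\tag{4.5}$$

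Let $\mathcal K$ be a closed $\rho$-ball containing $\mathcal K_0\cup\mathcal Y\mathcal K_0$, and let $\|\cdot\|_{\mathcal K}$ be the supremum norm on it. Choose $\Gamma_*\in\mathcal M$ with $\|F_{\Gamma_*}-f\|_{\mathcal K}<\theta$, and set

$$\mathcal Z_f=\{T:\|F_T-F_{\Gamma_*}\|_{\mathcal K}<3\theta\}.$$

This set is open and satisfies (c). It is also definable. Indeed, $e^\rho$ is semialgebraic, so $e^{F_T(A)}$ is a definable function of $(T,A)$, and the condition defining $\mathcal Z_f$ compares ratios of its values with constants.

The points $T$ and $TB$ cannot both lie in $\mathcal Z_f$ when $B\in\mathcal Y$. If they did, then for every $A\in\mathcal K_0$ the number $F_T(BA)=F_{TB}(A)$ would be within $4\theta$ of both $f(BA)$ and $f(A)$. This contradicts (4.5).

Thus no slice $\{B\in\mathcal Q:TB\in\mathcal Z_f\}$ contains two points at Euclidean distance $r_1$. Each connected component of a slice therefore has diameter at most $r_1$. Since $\mathcal Q$ is a semialgebraic set of matrices, the slices form a definable family indexed by $T$. Their numbers of components are bounded, and so $\mathcal Z_f$ is thin along $\mathcal Q$.

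*Step 3: a finite cover.* Choose a neighborhood $\mathcal O_f$ of $I$ such that $\rho(BA,A)<\theta$ for $B\in\mathcal O_f$ and $A\in\mathcal K$. Then $\|F_{\Gamma B}-F_\Gamma\|_{\mathcal K}<\theta$ for all $\Gamma$ and all $B\in\mathcal O_f$. Hence

$$\|F_\Gamma-f\|_{\mathcal K}<\theta\quad\Longrightarrow\quad\Gamma\mathcal O_f\subset\mathcal Z_f.$$

The condition on the left says that $F_\Gamma$ lies in a certain open neighborhood of $f$. Finitely many of these neighborhoods cover $\mathcal F$. Take the corresponding sets $\mathcal Z_f$, and let $\mathcal O$ be the intersection of the corresponding $\mathcal O_f$. ∎

**Completion of the proof of Theorem 2.1.** Let $k=\min\{\kappa(\mathcal M),3\}\ge1$. For each set in Lemma 4.4, take the estimator supplied by Lemma 4.2 or Lemma 4.3, using a common $\eta\in(0,1/2]$. Let $\delta$ be the average of these $d$ estimators.

The Stein loss is convex in $\delta$. Hence, for some $c>0$ not depending on $\eta$,

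$$W_\delta\ge-\xi_k(\eta)\ \text{ everywhere},\qquad W_\delta\ge c\eta/d-\xi_k(\eta)\ \text{ on }\mathcal M.$$

Put $\eta=2d\varepsilon/c$. For small $\varepsilon$, we have $\eta\le1/2$ and $\xi_k(\eta)\le\varepsilon$. Thus $\delta$ has margin $\varepsilon$ on $\mathcal M$ and maximum risk at most $R_0+\xi_k(2d\varepsilon/c)$. This proves (iv) and the upper bounds in (ii) and (iii). Together with Section 3, it also proves the characterization of targets. ∎

## 5. Examples and invariant estimators

The index can be computed or bounded for many standard models.

**Corollary 5.1.** *Let $n\ge p\ge2$.*

*(a) A semialgebraic model satisfies $\kappa(\mathcal M)\ge N-\dim\mathcal M$. In particular, every semialgebraic model of codimension at least three is a target.*

*(b) Let $f\not\equiv0$ be a linear combination of the $j\times j$ minors of $\Sigma$, for a fixed $j$. Every model on which $f$ vanishes has $\kappa=\infty$ and is a target.*

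*(c) Let $\mathcal L$ be a proper affine subspace of the symmetric matrices that contains a positive definite matrix. If $\mathcal L$ is a hyperplane missing the origin, the models $\{\Sigma\in\mathcal L\}$ and $\{\Sigma^{-1}\in\mathcal L\}$ have $\kappa=1$. Otherwise they have $\kappa=\infty$.*

**Proof.** (a) We use the following bound [22, Chapter 5]. The part of a semialgebraic set of dimension $e$ lying in a fixed ball can be covered by $Cr^{-e}$ balls of radius $r\le1$. For a given ambient ball, $C$ depends only on the number and degrees of the defining polynomials.

The bound holds uniformly for the sets $A_l^{-1}\mathcal M$. Suppose that $\mathcal M$ approaches $\mathcal H_V$. The convergence in Definition 2.1 is uniform on compact sets, so each compact subset of $\mathcal H_V$ can be covered by $Cr^{-e}$ balls of radius $2r$, with $e=\dim\mathcal M$. Hence $N-\operatorname{codim}V\le e$.

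(b) It suffices to treat the full zero set of $f$, which is semialgebraic. The span $\mathcal W$ of the $j\times j$ minors is invariant under $\Sigma\to A\Sigma A^t$, by the Cauchy–Binet formula.

If $\kappa<\infty$, the model approaches $\mathcal H_{\{0\}}$ along some sequence $A_l$. Normalize the polynomials $f(A_l\Sigma A_l^t)$ and pass to a convergent subsequence. The limit is a nonzero element of $\mathcal W$ that vanishes on $\mathcal H_{\{0\}}$.

The elements of $\mathcal W$ vanishing on $\mathcal H_{\{0\}}$ thus form a nonzero subspace, on which $\mathcal T^{(1)}$ acts unipotently. By Kolchin's theorem, this subspace contains a fixed vector $f_*\ne0$. An invariant function is determined by its values on diagonal matrices, so

$$f_*(\Sigma)=\sum_{|J|=j}c_J\prod_{i\in J}\gamma_i.$$

Fix $i<i'$, and consider matrices whose only nonzero off-diagonal entries are $\sigma_{ii'}=\sigma_{i'i}$. For them, $\gamma_{i'}=\sigma_{i'i'}-\sigma_{ii'}^2/\sigma_{ii}$, and the other innovation variances are the diagonal entries. Since $f_*$ is a polynomial, $c_J=0$ whenever $i'\in J$ and $i\notin J$. Hence $f_*$ is a nonzero multiple of $\gamma_1\cdots\gamma_j$. This contradicts $f_*(I)=0$.

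(c) Unless $\mathcal L$ is a hyperplane missing the origin, its linear span is a proper subspace. Then (b) applies with $j=1$ or $j=p-1$.

In the remaining case, write $\mathcal L=\{X:\operatorname{tr}BX=1\}$. Part (a) gives $\kappa\ge1$. Since $B$ has a positive eigenvalue, there is a vector $v$ with $v^tBv=1$ and $v_1>0$. Let $A_l$ have columns $v,e_2/l,\dots,e_p/l$, where the $e_i$ are the standard basis vectors. Then

$$\operatorname{tr}BA_l\Sigma A_l^t\to\sigma_{11}=\gamma_1.$$

If $\gamma_1=1$, multiplication by a scalar tending to one puts $A_l\Sigma A_l^t$ in $\mathcal L$. So the first model approaches $\{\gamma_1=1\}$, and $\kappa=1$.

For the second model, choose $v$ with $v^tBv=1$ and $v_p>0$. Let $A_l^{-1}$ have rows $e_1^t/l,\dots,e_{p-1}^t/l,v^t$. The same argument shows that the model approaches $\{\gamma_p=1\}$. ∎

Part (b) covers every conditional independence constraint, and hence every non-saturated undirected or directed acyclic graphical model. It also covers tetrad constraints, Toeplitz matrices and correlation matrices. By averaging estimators, a finite union of targets is a target. A single minimax estimator therefore has a uniform margin on all the models just listed.

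Some further cases, for $p\ge2$, are as follows.

| Model | $\kappa$ | Cost of a small margin $\varepsilon$ |
|---|---|---|
| $\sigma_{11}=\sigma_{22}$ | $\infty$ | $0$ |
| $\sigma_{11}=1$ and $\det\Sigma=1$ | $2$ | $\exp(-\varepsilon^{-1+o(1)})$ |
| $\gamma_1=\gamma_2$ | $1$ | $\varepsilon^{2+o(1)}$ |
| $\operatorname{tr}\Sigma=1$ | $1$ | $\varepsilon^{2+o(1)}$ |
| $b^{-1}\le\sigma_{22}/\sigma_{11}\le b$, with $b>1$ | $0$ | $\infty$ |

The first and fourth rows follow from Corollary 5.1(c). The second and third models have the form $\mathcal H_V$, so Corollary 5.1(a) gives their indices. For the last row, let $A_l$ be the identity with its second row replaced by $(1,1/l,0,\dots,0)$. Then every $A_l\Sigma A_l^t$ eventually lies in the model.

We finally determine how much triangular invariance is needed to single out $\delta^{JS}$. An estimator is invariant under a group $\mathcal G$ if $\delta(ASA^t)=A\delta(S)A^t$ for all $A\in\mathcal G$.

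**Theorem 5.1.** *Let $n\ge p$, and let $\mathcal G$ be a closed connected subgroup of $\mathcal T^+$. Up to null sets, $\delta^{JS}$ is the only $\mathcal G$-invariant minimax estimator if and only if $\mathcal G$ contains $\mathcal T^{(1)}$ and has codimension at most two in $\mathcal T^+$. In every other case, it is dominated by a $\mathcal G$-invariant estimator.*

**Proof.** Take $\mathcal M=\mathcal G$. A connected solvable Lie group is a product of finitely many one-parameter subgroups. Here their entries are polynomials in the parameter and in real exponentials of it. Thus $\mathcal M$ is tame by [21].

Suppose that $\mathcal M$ approaches $\mathcal H_V$ along $A_l$. Since $I\in\mathcal H_V$, there are $B_l\in\mathcal G$ with $B_l^{-1}A_l\to I$. It follows that

$$\rho(A_l\Gamma,\mathcal G)=\rho(B_l^{-1}A_l\Gamma,\mathcal G)\to\rho(\Gamma,\mathcal G),$$

and so $\mathcal H_V\subset\mathcal G$. Therefore $\kappa(\mathcal M)=\operatorname{codim}\mathcal G$ if $\mathcal G\supset\mathcal T^{(1)}$, and $\kappa(\mathcal M)=\infty$ otherwise.

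If $\kappa(\mathcal M)\ge3$, the estimator of Section 4 dominates $\delta^{JS}$. It is $\mathcal G$-invariant, because Lemma 4.4(c) gives $g(AT)=g(T)$ for $A\in\mathcal G$.

Now let $\kappa(\mathcal M)\le2$, and suppose that an invariant minimax estimator $\delta$ differs from $\delta^{JS}$ on a set of positive measure. By strict convexity, $(\delta+\delta^{JS})/2$ is minimax and has risk below $R_0$ at $I$. Its risk is constant on $\mathcal M$, which contradicts Theorem 2.1. ∎

In particular, improvement by a $\mathcal T^{(1)}$-invariant estimator is possible exactly when $p\ge3$. This holds in the full invariant class, without the restriction to a diagonal middle factor made in [18].

## 6. Concluding remarks

The quantity $\Delta_{\mathcal M}$ is unchanged by any nonsingular linear transformation of the variables. By Theorem 2.1, the same is true of $\min\{\kappa(\mathcal M),3\}$ for tame models, although $\kappa$ is defined through one ordering of the variables.

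Tameness cannot simply be dropped from Theorem 2.1(iv). Let $p\ge2$, and let $\mathcal M$ be a maximal set whose points are at mutual $\rho$-distance at least one. It cannot approach the nontrivial connected group $\mathcal T^{(1)}$, so $\kappa(\mathcal M)=\infty$. On the other hand, $\mathcal M^1=\mathcal T^+$. Lemma 3.2(b), followed by Lemma 3.3 for the full parameter space, gives $\Delta_{\mathcal M}(\varepsilon)\ge c_1\varepsilon/\lambda(\varepsilon)$ for small $\varepsilon$.

Several problems remain open. The covering in Lemma 4.4 comes from compactness, so we have not determined the largest margin available on a given target, and we do not claim that our estimators are admissible. The exact logarithmic factors in Theorem 2.1(ii) and (iii) are not determined either. It would also be of interest to find the corresponding classification for other invariant losses and for $n<p$.
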